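# UNIVERSAL APPROXIMATION OF PARTIALLY MONOTONIC SCORES FROM ONE VARIANCE BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A partially monotonic score is ordered in some features and may vary freely with the others. Context-Conditioned Monotonic Response Surface Networks (CMRSN) approximate all continuous scores of this kind. The existing proof treats the two groups of features separately, with a Bernstein density lemma for the first and a smoothed partition of unity for the second. This paper treats both at once by taking the softmax gates to be Bernstein weights as well. The theorem then follows, under its original hypotheses, from uniform continuity and the variance of a binomial variable. No density lemma, open cover, or smoothing step is needed, and the gate logits need only be accurate to a fixed constant. The same argument gives an error rate for Lipschitz scores and shows that any fixed continuous injective context encoder suffices.

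## 1 INTRODUCTION

Building monotonicity into a network restricts its parameters, so one must check that every continuous monotonic target can still be approximated (Sill, 1997; Daniels & Velikova, 2010). For CMRSN, this is Theorem 1 of Anonymous (2026).

For an input $(\mathbf x,\mathbf u)$, a CMRSN mixes experts that are nondecreasing in $\mathbf x$, using softmax gates that depend on the context $\mathbf u$. The original proof covers the context domain by small open sets and approximates one slice of the target for each set. It joins the slices by a partition of unity, perturbs that partition to make it positive, and approximates its logarithms closely enough for the gates to reproduce it.

Consider instead one constrained feature $x$ and one context feature $u\in(0,1)$. With $b_k$ the Bernstein basis of degree $N$, the Bernstein polynomial of a target $f$ in both variables is

$$
\sum_{j=0}^N\ \underbrace{b_j(u)}_{\text{gate}}\ \underbrace{\sum_{k=0}^N f(k/N,\,j/N)\,b_k(x)}_{\text{ordered expert}}.
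$$

The inner coefficients are nondecreasing in $k$. The outer weights are positive and sum to one, so they are the softmax of their own logarithms. This polynomial therefore already has the gated form that CMRSN requires. Sampling at nearest points adapts it to any compact context domain. Inexact gates do no harm, because the error estimate needs only an upper bound on each gate.

The contributions are as follows:

- The CMRSN approximation theorem is proved in full from one second-moment estimate, without invoking any approximation theorem.
- The construction has explicit experts and a single size parameter $N$.
- Two short corollaries give an $O(N^{-1/2})$ error bound for Lipschitz targets and replace the hypothesis on the encoder by injectivity.

## 2 RELATED WORK

**Bernstein approximation and monotonic networks.** The closest work is Anonymous (2026), which contains the only earlier proof of the theorem known to me. Three of its ideas are retained here: sampled target values as ordered coefficients, logarithms of the desired weights as logits, and a small readout weight on the smooth block. Approximation through the binomial variance is due to Bernstein (1912), and the multivariate polynomials appear in Hildebrandt & Schoenberg (1933). Bounding an increment by a small constant plus a multiple of the squared distance is the device behind the theorem of Korovkin (1953). Sampling at nearest points of a closed set is familiar from Whitney (1934). Networks that output covariate-dependent Bernstein coefficients are used for quantile estimation (Bremnes, 2020; Wang et al., 2026). The step taken here is to apply the classical Bernstein argument to the gates and the experts together.

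**Softmax-gated mixtures.** Jiang & Tanner (1999) and Norets (2010) make softmax gates imitate the indicators of small cells. Nguyen et al. (2016) prove density of gated mixtures on arbitrary compact sets through the Stone–Weierstrass theorem, with no order constraint on the experts. Okazaki & Yano (2026) approximate arbitrary continuous positive gate functions by aggregated softmax gates. The proof below uses none of these results, since it requires only that the gates be at most a constant multiple of binomial weights.

## 3 METHOD

### 3.1 Problem setup

Let $K_M\subset\mathbb R^{d_M}$ be a product of compact intervals of positive length, and let $K_U\subset\mathbb R^{d_U}$ be compact and nonempty. Put $K=K_M\times K_U$ and $d=d_M+d_U$. A function $f:K\to\mathbb R$ is *partially monotonic* if $f(\mathbf x,\mathbf u)\le f(\mathbf x',\mathbf u)$ whenever $\mathbf x\preceq\mathbf x'$ coordinate-wise. The Euclidean norm is $|\cdot|$, and the supremum norm on $K$ is $\|\cdot\|_\infty$.

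In any dimension $p$, the Bernstein weights of degree $N$ are

$$
b_{\mathbf k}(\mathbf t)=\prod_{i=1}^p\binom N{k_i}t_i^{k_i}(1-t_i)^{N-k_i},\qquad \mathbf k\in\{0,\dots,N\}^p,\quad \mathbf t\in[0,1]^p. \tag{1}
$$

### 3.2 Context-conditioned expert model

The architecture is that of Anonymous (2026). An encoder computes $\mathbf c=q(\mathbf u)\in\mathbb R^{d_c}$, and each of finitely many experts $j$ has the following parts.

**Gate.** The logit $\lambda_j(\mathbf u)$ is an affine function of $q(\mathbf u)$, and the gate is $\pi_j=e^{\lambda_j}/\sum_{j'}e^{\lambda_{j'}}$.

**Smooth component.** The vector $\mathbf z^S_j(\mathbf x;\mathbf c)\in\mathbb R^n$ is obtained from $\mathbf x$ by finitely many layers

$$
\mathbf y\mapsto W_o\Phi(W_a\mathbf y+\boldsymbol\beta_a)+R\mathbf y+\boldsymbol\beta_o,
$$

where $W_o,W_a,R$ have nonnegative entries. Each entry of $\Phi$ sends one input coordinate $a$ to $\operatorname{softplus}(\kappa(a-\tau))/\kappa$, $-\operatorname{softplus}(-\kappa(a-\tau))/\kappa$, or $\operatorname{sigmoid}(\kappa(a-\tau))$. Its scale is $\kappa=\operatorname{softplus}(\bar\kappa+A_\kappa\mathbf c)$ and its shift is $\tau=\bar\tau+A_\tau\mathbf c$. When the modulation matrices $A_\kappa,A_\tau$ vanish, the block is a continuous function of $\mathbf x$ alone. The approximation proof uses nothing else about it.

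**Ordered Bernstein component.** With $T_M$ the increasing coordinate-wise affine map of $K_M$ onto $[0,1]^{d_M}$,

$$
z^B_j(\mathbf x)=\sum_{\mathbf k}\theta_{j,\mathbf k}\,b_{\mathbf k}(T_M\mathbf x),\qquad \theta_{j,\mathbf k}\le\theta_{j,\mathbf k'}\ \text{ whenever }\ \mathbf k\preceq\mathbf k'. \tag{2}
$$

**Readout.** With directions $\mathbf v_j=\operatorname{softmax}(\bar{\mathbf v}_j+A_{v,j}\mathbf c)\in\mathbb R^{n+1}$ and an unrestricted context bias $\beta(\mathbf c)$, the score is

$$
s(\mathbf x,\mathbf u)=\beta(\mathbf c)+\sum_j\pi_j(\mathbf u)\,\mathbf v_j^\top\big[\mathbf z^S_j(\mathbf x;\mathbf c),\,z^B_j(\mathbf x)\big]. \tag{3}
$$

Every positive probability vector is available as a constant direction: take $A_{v,j}=0$ and let $\bar{\mathbf v}_j$ be its entrywise logarithm.

**Theoretical guarantees.** Every score of the form (3) is partially monotonic, and these scores approximate all continuous partially monotonic targets. Appendix A.1 records the first fact for completeness. Appendices A.2 and A.3 contain the whole proof of the second and do not depend on A.1. The corollaries are in Appendix A.4.

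## 4 COMPARISON AND ANALYSIS

Table 1 compares the two proofs. The saving comes from using the same weights for both groups of features, which lets one estimate replace the density lemma and the subsequent gluing argument.

Table 1: Steps in the two proofs of universal approximation.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Constrained features | Density lemma from the binomial variance, Chebyshev's inequality, and a union bound | Binomial variance |
| Context features | Open cover and subordinate partition of unity | The same variance, with nearest points |
| Positive gate targets | Smoothing of the partition | Automatic |
| Logit accuracy | Depends on $\varepsilon$ and on the number and size of the experts | Always $\log 2$ |
| Smooth block | Small weight and rescaled coefficients | Weight $1/N$ |
| Quantities tuned to $\varepsilon$ | Cover, degree, gate tolerance, smoothing level, logit tolerance, readout weight | Continuity radius and $N$ |

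The construction does not economize on experts. For Lipschitz targets it uses $O(\varepsilon^{-2d_U})$ of them, whereas a cover can be chosen with $O(\varepsilon^{-d_U})$ sets. The theorem itself asks only for a finite network.

## 5 CONCLUSION

A Bernstein polynomial in all the features of a partially monotonic target is a softmax mixture of ordered experts. This observation reduces universal approximation by CMRSN to a variance bound, which survives both an irregular context domain and a constant error in the logits. It also shows that the encoder needs only to distinguish contexts.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A THEORETICAL GUARANTEES AND PROOFS

### A.1 Exact partial monotonicity

**Proposition 1** (Anonymous, 2026). *Every CMRSN score is partially monotonic.*

*Proof.* Fix $\mathbf u$. Each smooth block is a composition of nondecreasing maps. For the Bernstein block, use the standard coupling of binomial variables. Let $V_{i,r}$, for $i\le d_M$ and $r\le N$, be independent and uniform on $(0,1)$, and put $Z_i(\mathbf t)=\#\{r:V_{i,r}\le t_i\}$. The vector $Z(\mathbf t)$ is nondecreasing in $\mathbf t$, so $z_j^B(\mathbf x)=\mathbb E\,\theta_{j,Z(T_M\mathbf x)}$ is nondecreasing by Eq. (2). Eq. (3) combines these blocks with nonnegative weights and a bias, none of which depends on $\mathbf x$. □

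### A.2 Binomial variance

**Lemma 1** (Second moment of the Bernstein weights). *For $\mathbf t\in[0,1]^p$, the weights $b_{\mathbf k}(\mathbf t)$ are nonnegative, sum to one, and satisfy*

$$
\sum_{\mathbf k}b_{\mathbf k}(\mathbf t)\,|\mathbf k/N-\mathbf t|^2\le\frac p{4N}.
$$

*Proof.* The weights are the joint law of independent variables $Z_i\sim\operatorname{Binomial}(N,t_i)$. Each $Z_i/N$ has mean $t_i$ and variance $t_i(1-t_i)/N\le1/(4N)$. □

### A.3 Universal approximation

**Theorem 1** (Universal approximation; Anonymous, 2026). *Let $K=K_M\times K_U$ be as in Section 3.1. Suppose that every continuous map from $K_U$ to a Euclidean space is a uniform limit of logit maps produced by the encoder and the affine gate heads, the context dimension being allowed to grow. Then for each continuous partially monotonic $f:K\to\mathbb R$ and each $\varepsilon>0$, some finite CMRSN has a score $s$ with $\|s-f\|_\infty<\varepsilon$.*

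*Proof.* Translate and positively rescale the coordinates so that $K_M=[0,1]^{d_M}$ and $K_U\subset(0,1)^{d_U}$. This only relabels the inputs, and it preserves continuity and order. Fix one smooth block with zero modulation matrices, and let $h(\mathbf x)$ be the mean of its $n$ outputs. The function $h$ is continuous, hence bounded.

*The network.* Let $N\ge2$. Take one expert for each $\mathbf j\in\{0,\dots,N\}^{d_U}$, let $\mathbf u_{\mathbf j}$ be a point of $K_U$ nearest to $\mathbf j/N$, and set

$$
\theta_{\mathbf j,\mathbf k}=f(\mathbf k/N,\mathbf u_{\mathbf j}).
$$

These coefficients are ordered because $f$ is partially monotonic. Each $b_{\mathbf j}$ is continuous and positive on $K_U$, so the hypothesis supplies logits with $|\lambda_{\mathbf j}-\log b_{\mathbf j}|\le\log2$ on $K_U$ for all $\mathbf j$. For every $\mathbf u\in K_U$,

$$
\pi_{\mathbf j}(\mathbf u)\le\frac{2b_{\mathbf j}(\mathbf u)}{\frac12\sum_{\mathbf j'}b_{\mathbf j'}(\mathbf u)}=4b_{\mathbf j}(\mathbf u),
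\qquad
|\mathbf u_{\mathbf j}-\mathbf u|\le|\mathbf u_{\mathbf j}-\mathbf j/N|+|\mathbf j/N-\mathbf u|\le2|\mathbf j/N-\mathbf u|. \tag{4}
$$

Give every expert the fixed smooth block and the constant direction $(\frac1{nN},\dots,\frac1{nN},1-\frac1N)$, and take $\beta=0$. The score is

$$
s(\mathbf x,\mathbf u)=\Big(1-\frac1N\Big)\sum_{\mathbf j,\mathbf k}\pi_{\mathbf j}(\mathbf u)\,b_{\mathbf k}(\mathbf x)\,f(\mathbf k/N,\mathbf u_{\mathbf j})+\frac{h(\mathbf x)}N. \tag{5}
$$

*The error.* The weights $\pi_{\mathbf j}(\mathbf u)b_{\mathbf k}(\mathbf x)$ are nonnegative and sum to one. By Eq. (4) and Lemma 1,

$$
\sum_{\mathbf j,\mathbf k}\pi_{\mathbf j}(\mathbf u)\,b_{\mathbf k}(\mathbf x)\Big(|\mathbf k/N-\mathbf x|^2+|\mathbf u_{\mathbf j}-\mathbf u|^2\Big)\le\frac{d_M}{4N}+16\cdot\frac{d_U}{4N}\le\frac{4d}N. \tag{6}
$$

By uniform continuity, choose $\delta>0$ such that $f$ differs by at most $\varepsilon/2$ at points of $K$ within distance $\delta$, and put $C=2\|f\|_\infty/\delta^2$. Considering the cases $|\mathbf z'-\mathbf z|\le\delta$ and $|\mathbf z'-\mathbf z|>\delta$ gives

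$$
|f(\mathbf z')-f(\mathbf z)|\le\varepsilon/2+C|\mathbf z'-\mathbf z|^2\qquad\text{for all }\mathbf z,\mathbf z'\in K.
$$

Take $\mathbf z=(\mathbf x,\mathbf u)$ and $\mathbf z'=(\mathbf k/N,\mathbf u_{\mathbf j})$, and average with the weights above. Eqs. (5) and (6) yield

$$
\|s-f\|_\infty\le\frac\varepsilon2+\frac{4dC+\|h-f\|_\infty}N.
$$

Neither $C$ nor $h$ depends on $N$, so the right side is less than $\varepsilon$ for large $N$. □

### A.4 Error rate and fixed encoders

**Corollary 1** (Lipschitz targets). *If $f$ is also $\Lambda$-Lipschitz in the rescaled coordinates, the network above satisfies*

$$
\|s-f\|_\infty\le2\Lambda\sqrt{d/N}+\|h-f\|_\infty/N.
$$

*Proof.* By Eq. (6) and the Cauchy–Schwarz inequality, the weighted mean distance from $(\mathbf k/N,\mathbf u_{\mathbf j})$ to $(\mathbf x,\mathbf u)$ is at most $2\sqrt{d/N}$. Apply the Lipschitz bound in Eq. (5). □

**Corollary 2** (Fixed encoders). *Drop the hypothesis on logit maps and fix a continuous encoder $q:K_U\to\mathbb R^{d_c}$. Networks with this encoder uniformly approximate every continuous partially monotonic function on $K$ if and only if $q$ is injective.*

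*Proof.* Suppose that $q$ is injective. Since $K_U$ is compact, $\mathbf u\mapsto\mathbf y=\operatorname{sigmoid}(q(\mathbf u))$ is a homeomorphism onto a compact subset of $(0,1)^{d_c}$. Label the contexts by $\mathbf y$, and take the affine logits

$$
\lambda_{\mathbf j}=\mathbf j^\top\mathbf c+\sum_i\log\binom N{j_i},\qquad \mathbf j\in\{0,\dots,N\}^{d_c}.
$$

Then $e^{\lambda_{\mathbf j}}=b_{\mathbf j}(\mathbf y)\prod_i(1+e^{c_i})^N$, which is the usual exponential-family form of the binomial law. Hence $\pi_{\mathbf j}=b_{\mathbf j}(\mathbf y)$ exactly. The proof of Theorem 1 used the hypothesis on logit maps only to obtain $\pi_{\mathbf j}\le4b_{\mathbf j}$, so it applies with $d_c$ in place of $d_U$.

Conversely, suppose that $q(\mathbf u)=q(\mathbf u')$ and $u_i\ne u'_i$. Every score takes the same values at these two contexts. The partially monotonic target $f(\mathbf x,\mathbf u)=u_i$ is therefore at distance at least $|u_i-u_i'|/2$ from every score. □
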